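# ONE-LEVEL METHODS FOR POTENTIAL LIMIT VARIATIONAL INEQUALITIES AND THEIR COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a non-monotone variational inequality whose convex-valued cost mapping is accessible only through a fixed sequence of gradient mappings of unknown precision. We construct a randomized penalty method that evaluates each of these mappings at a single point. Under approximation and coercivity conditions, and with no concordance of parameters, its iterates are almost surely bounded and all their limit points are solutions. For unconstrained problems with uniformly Lipschitz gradients we determine, up to absolute constants, the best dimension-free accuracy attainable from $T$ approximations and $N$ evaluations of each. Accuracy is measured by the distance from zero to the convex hull of the gradients. If the Lipschitz constant is $\beta$, the initial gaps are at most $\Delta$, and the potentials differ by at most $\delta\le\Delta$, then for $N=1$ the number of approximations needed for root mean square accuracy $\varepsilon\le\sqrt{\beta\Delta}$ is of order $(\beta\Delta/\varepsilon^2)\exp(\Theta(\beta\delta/\varepsilon^2))$. Deterministic methods with $N=1$ cannot guarantee accuracy better than order $\sqrt{\beta\delta}$.

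*2020 Mathematics Subject Classification.* 90C33, 65K15, 90C26, 90C60.

*Key words and phrases.* Variational inequality, limit problems, non-monotone mappings, penalty method, one-level method, oracle complexity.

## 1. Preliminaries

Let $V$ and $W$ be closed convex subsets of $\mathbb R^n$ with nonempty intersection $D$, and let $G$ assign a nonempty subset of $\mathbb R^n$ to each point of $D$. The *variational inequality* (VI) asks for a point $x^*\in D$ such that

$$\exists g^*\in G(x^*),\quad \langle g^*,y-x^*\rangle\ge0\quad\forall y\in D.\tag{1.1}$$

In a *limit* VI these data are not available. One receives instead sets $V_l$, penalty functions $P_l$ and gradient mappings $G_l=f_l'$, $l=1,2,\dots$, which approximate $V$, $W$ and $G$ at an unknown rate. For instance, the functions $f_l$ may be smoothings of a Lipschitz function with sub-differential $G$. They may also run, in an unknown order, through a family of criteria or scenarios, with $G(x)$ the convex hull of their gradients. In the second case the potentials do not converge at all.

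Classical methods for limit problems rely on monotonicity and on *concordance* rules, which tie the parameters of the method to the approximation errors; see e.g. [1, 4, 17]. Konnov [13] showed that both requirements can be dropped; see also [14]. His method has two levels. For each $l$ it runs an inner descent process until a gap function is small, so the number of evaluations of $G_l$ is not bounded in advance.

In this paper, we ask whether the inner level is necessary and what its removal costs. We call a method *one-level* if it evaluates each $G_l$ once, in the order of the indices. The sequence $\{f_l\}$ is always fixed in advance, that is, it does not react to the random choices of the method. We obtain the following answers.

(i) There is a randomized one-level penalty method for the limit VI (1.1) with convex-valued $G$ that needs neither monotonicity nor concordance (Theorem 4.1). The potentials need not converge or be uniformly smooth.

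(ii) For smooth unconstrained problems the cost can be found exactly, up to constants. Let each $G_l$ be $\beta$-Lipschitz, $f_l(0)-\inf f_l\le\Delta$ and $|f_l-f_j|\le\delta\in[0,+\infty]$, and set

$$r(z)=\operatorname{dist}\big(0,\operatorname{conv}\{G_1(z),\dots,G_T(z)\}\big).\tag{1.2}$$

With $N$ evaluations of each of $T$ approximations, the best dimension-free bound for $\mathbb E\,r(z)^2$ over all randomized methods is of order

$$\Phi(T,N)=\frac{\beta(\bar\delta+\Delta/T)}{N+\ln(1+T\bar\delta/\Delta)},\qquad\bar\delta=\min\{\delta,\Delta\}\tag{1.3}$$

(Theorem 5.4).

(iii) For deterministic one-level methods on the same class, the best bound is of order $\beta(\bar\delta+\Delta/T)$ (Proposition 5.6).

The residual (1.2) is the one relevant to the limit problem. If $G(z)$ is convex and every $G_l(z)$, $l\le T$, lies within $\omega$ of it, then $\operatorname{dist}(0,G(z))\le r(z)+\omega$. Thus the concordance rule $\bar\delta=O(\varepsilon^2/\beta)$ is necessary for a deterministic one-level method to guarantee $r(z)\le\varepsilon$. A randomized one can violate the rule by any factor, at a cost exponential in that factor. An inner level of length proportional to the factor removes this cost.

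An error floor proportional to $\delta$ is familiar from gradient methods with an inexact oracle [8]. In online non-convex optimization, the known bounds either use repeated access to past functions [11] or depend on the variation of the sequence [9, 10]. Those works require stationarity along the whole trajectory, whereas we seek a single point. For $\delta=0$, formula (1.3) reduces to the optimality of the gradient method, proved by Carmon, Duchi, Hinder and Sidford [3]. To our knowledge, both the logarithmic term in (1.3) and its optimality are new.

We use several known ideas. Sampling a gradient on a segment and choosing the segment by online gradient steps comes from [5, 20]; see [2, 15] for constrained versions. Nested blocks with one learner per time scale were used for swap regret in [6, 16]. Averaging over scales to gain a factor $1/\ln T$ appears in the prediction of bounded sequences [7, 18]. Our lower bound uses the chain links and random rotations of [3]. The forest construction in Section 5, which controls all convex combinations of exponentially many gradients, is its new part.

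## 2. Auxiliary properties

We write $B(x,\rho)$ for the closed ball, with $B(x,+\infty)=\mathbb R^n$, $\pi_Y$ for the projection onto $Y$, and $[t]_+=\max\{t,0\}$. The letters $C$ and $\kappa$ denote positive absolute constants, which may change from line to line.

**Lemma 2.1.** *Let $f,h:\mathbb R^n\to\mathbb R$ have $\beta$-Lipschitz gradients. Then:*

(i) $\|f'(x)\|^2\le2\beta\,[f(x)-f(x-f'(x)/\beta)]\le2\beta\,[f(x)-\inf f]$;

(ii) *if $|f-h|\le\delta$ on $\mathbb R^n$, then $\|f'(x)-h'(x)\|^2\le8\beta\delta$.*

*Proof.* Assertion (i) is the usual descent inequality. For (ii), apply it to $f-h$, which has a $2\beta$-Lipschitz gradient and exceeds its infimum by at most $2\delta$. □

The next inequality is also standard; see e.g. [21].

**Lemma 2.2.** *Let $Y$ be closed and convex, $y^1\in Y$, $\gamma>0$, and $y^{i+1}=\pi_Y(y^i-\gamma g^i)$ for $i=1,\dots,M$. Let $\bar g$ be the mean of $g^1,\dots,g^M$. Then for each $y\in Y$,*

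$$\frac1M\sum_{i=1}^M\langle g^i,y^i-y^1\rangle\le-\langle\bar g,y^1-y\rangle+\frac{\|y^1-y\|^2}{2\gamma M}+\frac{\gamma}{2M}\sum_{i=1}^M\|g^i\|^2.\tag{2.1}$$

*Proof.* Add the inequalities $\|y^{i+1}-y\|^2\le\|y^i-y\|^2-2\gamma\langle g^i,y^i-y\rangle+\gamma^2\|g^i\|^2$ and divide by $2\gamma M$. □

For a closed convex set $X$, a point $x\in X$ and $0<\rho<+\infty$, we define the local gap function

$$\psi_\rho(x,g)=\rho^{-1}\max\{\langle g,x-y\rangle\mid y\in X\cap B(x,\rho)\}.$$

It equals $\|g\|$ if $X=\mathbb R^n$. By convexity of $X$,

$$\langle g,x-y\rangle\le\max\{\rho,\|x-y\|\}\,\psi_\rho(x,g)\quad\forall y\in X.\tag{2.2}$$

## 3. Multi-scale descent method for a sequence of potentials

In this section the feasible set and a starting point $x^0$ are fixed, and we assume the following.

**(A1)** $X\subseteq\mathbb R^n$ is closed and convex, and $x^0\in X$.

**(A2)** Each $G_l:X\to\mathbb R^n$ is a Borel mapping, bounded on bounded sets, and has a potential $f_l$ in the sense that
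$$f_l(y)-f_l(x)=\int_0^1\langle G_l(x+t(y-x)),y-x\rangle\,dt\quad\forall x,y\in X.$$

**(A3)** For some $\Delta\in(0,+\infty)$ and $\delta\in[0,+\infty]$, and for all $l$ and $j$, we have $f_l(x^0)-\inf_Xf_l\le\Delta$ and $|f_l-f_j|\le\delta$ on $X$.

Condition (A2) holds for the sum of a continuous gradient and a Borel selection of subgradients of a convex function on $\mathbb R^n$.

Fix integers $K\ge1$ and $M\ge2$. A set of $KM^K$ consecutive indices is a *block of rank* $0$. Each block of rank $k<K$ is cut into $M$ equal consecutive parts, its *children*, which are blocks of rank $k+1$. Blocks of rank $K$ are called *groups*. A group has $K$ indices, and a block of rank $k$ contains $M^{K-k}$ groups.

**Method (MD).** Choose $K$, $M$, an integer $m\ge1$, and numbers $\gamma>0$ and $\rho\in(0,+\infty]$. Perform $m$ runs, each on the next $KM^K$ indices. A run processes its groups from left to right by the following rules.

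(a) The point $x(I)$ of the block $I$ of rank $0$ is the starting point of the run. If $J$ is the first child of a block $I$, set $x(J)=x(I)$. If $J^+$ is the child of $I$ that follows $J$, set
$$x(J^+)=\pi_{Y(I)}\big(x(J)-\gamma g(J)\big),\qquad Y(I)=X\cap B(x(I),\rho).$$

(b) Let $I_0\supset\dots\supset I_K$ be the blocks containing the current group $I_K$. Draw an ordering $l_1,\dots,l_K$ of this group and a number $t\in[0,1]$, uniformly and independently. For $k=1,\dots,K$, compute the *sample of rank $k$*,
$$G_{l_k}\big(x(I_{k-1})+t\,[x(I_k)-x(I_{k-1})]\big).$$

(c) When a block $J$ of rank $k\ge1$ is finished, let $g(J)$ be the mean of the samples of rank $k$ in its groups.

The first run starts at $x^0$. Each further run starts at $x(J)$, where $J$ is a uniformly chosen group of the preceding run. Finally, choose uniformly a run, a rank $k\in\{0,\dots,K-1\}$ and a block $I^*$ of this rank in this run, and return $z=x(I^*)$.

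All $K$ points in (b) are known when the group begins. The evaluations can therefore be made in the order of the indices, and the method is one-level.

For a block $I$ of rank less than $K$, let $\bar g(I)$ be the mean of $g(J)$ over its children. It is a mean of samples taken at points of $Y(I)$. Let $F_J$ be the mean of $f_l$ over $l\in J$, and let $J^-$ be the parent of $J$. Within a given run, $\mathbb E_k$ denotes the expectation of the mean over all blocks $J$ of rank $k$. All the random quantities below are bounded. We set

$$e_k=\mathbb E_kF_J(x(J)),\qquad\Gamma=\begin{cases}\Delta,&m=1,\\ \Delta/m+\delta,&m>1.\end{cases}$$

**Lemma 3.1.** *Let (A1)–(A3) hold. Then in each run*

$$e_k-e_{k-1}=\mathbb E_k\langle g(J),x(J)-x(J^-)\rangle,\quad k=1,\dots,K.\tag{3.1}$$

*Moreover, let superscripts number the runs, and let $f^*$ be the mean of $\inf_Xf_l$ over the last run. Then $e_K^{(m)}\ge f^*$ and*

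$$\sum_{i=1}^m\big(e_0^{(i)}-e_K^{(i)}\big)+\big(e_K^{(m)}-f^*\big)\le m\Gamma.\tag{3.2}$$

*Proof.* Condition on everything that happens before the block $J$ begins. This fixes $x(J)$ and $x(J^-)$. In each group of $J$ the index $l_k$ and the number $t$ are uniform and independent. By (A2), the conditional expectation of $\langle g(J),x(J)-x(J^-)\rangle$ is therefore $F_J(x(J))-F_J(x(J^-))$. Since $F_I$ is the mean of $F_J$ over the children of $I$, we get (3.1).

The inequality $e_K^{(m)}\ge f^*$ is clear. The left side of (3.2) equals
$$e_0^{(1)}-f^*+\sum_{i<m}\big(e_0^{(i+1)}-e_K^{(i)}\big).$$
Each term of the sum is at most $\delta$. Also, $e_0^{(1)}-f^*$ is at most $\Delta$ if $m=1$, and at most $\Delta+\delta$ otherwise. □

We first give an estimate that needs no smoothness.

**Theorem 3.2.** *Let (A1)–(A3) hold, let $\|G_l\|\le L$ on $X$ for all $l$, and let $\rho<+\infty$. Then Method (MD) satisfies*

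$$\mathbb E\,\psi_\rho(z,\bar g(I^*))\le\frac{\Gamma}{K\rho}+\frac{\rho}{2\gamma M}+\frac{\gamma L^2}{2\rho}.\tag{3.3}$$

*Proof.* Apply (2.1) to the children of a block $I$, with $y$ a maximizer in the definition of $\psi_\rho(x(I),\bar g(I))$. By (3.1),
$$e_k-e_{k-1}\le-\rho\,\mathbb E_{k-1}\psi_\rho(x(J),\bar g(J))+\frac{\rho^2}{2\gamma M}+\frac{\gamma L^2}2.$$
Sum over all ranks and runs, use (3.2), and divide by $mK\rho$. □

For $\gamma=\rho/(L\sqrt M)$ the right side of (3.3) is $\Gamma/(K\rho)+L/\sqrt M$. With $m=1$ it can be made arbitrarily small even if $\delta=+\infty$. For finite $\delta$, accuracy $\varepsilon\le L$ is attained with

$$m=\Big\lceil\frac{3\Delta}{\rho\varepsilon}\Big\rceil,\qquad K=1+\Big\lfloor\frac{3\delta}{\rho\varepsilon}\Big\rfloor,\qquad M=\Big\lceil\frac{9L^2}{\varepsilon^2}\Big\rceil.\tag{3.4}$$

For $\delta=0$ this gives the order $\Delta L^2/(\rho\varepsilon^3)$ known for a single function [5, 20].

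In the smooth unconstrained case a constant $M$ suffices. The reason is that the last term of (2.1) at one rank can be paid for by the descent at the next rank.

**Theorem 3.3.** *Let (A1)–(A3) hold with $X=\mathbb R^n$, and let each $G_l$ be $\beta$-Lipschitz. Take $\rho=+\infty$, $M=16$ and $\gamma=1/(256\beta)$. Then Method (MD) uses $mK16^K$ approximations, and*

$$\mathbb E\,\|F_{I^*}'(z)\|^2\le256\,\beta\Gamma/K.\tag{3.5}$$

*Proof.* Fix a run and put
$$a_k=\mathbb E_k\|g(J)\|^2,\qquad b_k=\mathbb E_k\|\bar g(J)\|^2,\qquad c_k=\mathbb E_k\|F_J'(x(J))\|^2.$$
Using (2.1) with $y=y^1-\gamma M\bar g$ in (3.1), we obtain

$$16b_{k-1}-a_k\le512\beta(e_{k-1}-e_k).\tag{3.6}$$

Let $J$ be a block of rank $k$ with parent $I$. The distance $\|x(J)-x(I)\|$ is at most $\gamma\sum_{J'}\|g(J')\|$, where the sum is over the children of $I$. Since $\beta\gamma M=1/16$, it follows that

$$\beta^2\,\mathbb E_k\|x(J)-x(J^-)\|^2\le a_k/256.\tag{3.7}$$

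Let $\zeta(J)$ be the mean of $G_{l_k}(x(I))$ over the groups of $J$, minus $F_J'(x(I))$. Put $\nu_k=\mathbb E_k\|\zeta(J)\|^2$. Then
$$g(J)=F_J'(x(I))+\zeta(J)+\eta(J),\qquad\|\eta(J)\|\le\beta\|x(J)-x(I)\|.$$
We use this relation twice. First we replace $F_J'(x(I))$ by $F_J'(x(J))$, with an additional error of at most $\beta\|x(J)-x(I)\|$. Then we average the original relation over the children of $I$. Minkowski's inequality and (3.7) give, respectively,
$$\sqrt{a_k}\le\sqrt{c_k}+\sqrt{\nu_k}+\tfrac18\sqrt{a_k},\qquad\sqrt{c_{k-1}}\le\sqrt{b_{k-1}}+\sqrt{\nu_k}+\tfrac1{16}\sqrt{a_k}.$$
Hence $a_k\le\frac{128}{49}(c_k+\nu_k)$ and $c_{k-1}\le2b_{k-1}+4\nu_k+a_k/64$. As $\frac98\cdot\frac{128}{49}<3$, inequality (3.6) yields

$$8c_{k-1}-3c_k\le512\beta(e_{k-1}-e_k)+35\nu_k.\tag{3.8}$$

Given the history before $J$, the vector $\zeta(J)$ is a mean of $16^{K-k}$ independent centered vectors. So for any vector $p$ determined by this history,

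$$\nu_k\le16^{k-K}\,\mathbb E_k\Big[\frac1{|J|}\sum_{l\in J}\|G_l(x(J^-))-p\|^2\Big].\tag{3.9}$$

*Let $m=1$.* The number $\delta$ plays no role here, so we may add constants to the potentials and assume $\inf f_l=0$. Then $e_0\le\Delta$. Lemma 2.1 (i) and (3.9) with $p=0$ give $c_k\le2\beta e_k$ and $\nu_k\le2\beta\,16^{k-K}e_{k-1}$. Put $u_k=512\beta e_k-3c_k$, so that $u_k\ge506\beta e_k\ge0$. By (3.8),
$$u_k+5c_{k-1}\le\big(1+\tfrac17\,16^{k-K}\big)u_{k-1}.$$
The product of these factors over $k=1,\dots,K$ is less than $2$. Therefore $5\sum_{k<K}c_k\le2u_0\le1024\beta\Delta$, which implies (3.5).

*Let $m>1$.* We may assume $\delta<+\infty$. Lemma 2.1 (ii) and (3.9) with $p=G_1(x(J^-))$ give $\nu_k\le8\beta\delta\,16^{k-K}$. Summing (3.8), we get

$$4\sum_{k<K}c_k+4c_0-3c_K\le512\beta(e_0-e_K)+299\beta\delta.\tag{3.10}$$

For $i<m$, the inequality $3\|u+v\|^2\le4\|u\|^2+12\|v\|^2$ and Lemma 2.1 (ii) show that $3c_K^{(i)}\le4c_0^{(i+1)}+96\beta\delta$. In the last run, $3c_K^{(m)}\le6\beta(e_K^{(m)}-f^*)$ by Lemma 2.1 (i). We now add (3.10) over the runs and use (3.2):
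$$4\sum_{i=1}^m\sum_{k<K}c_k^{(i)}\le512\beta m\Gamma+395\beta m\delta\le907\beta m\Gamma.$$
Division by $4mK$ gives (3.5). □

## 4. One-level penalty method and its convergence

We return to the limit VI (1.1) and impose the following conditions. In them $\{l_s\}$ and $\{j_s\}$ are arbitrary index sequences tending to infinity.

**(B1)** The sets $V_l$ are nonempty, closed and convex. If $v^s\in V_{j_s}$ and $v^s\to v$, then $v\in V$.

**(B2)** The functions $f_l:\mathbb R^n\to\mathbb R$ are continuously differentiable, and their gradients $G_l$ are uniformly bounded on each bounded set. The values of $G$ are closed and convex. If $y^s\to y\in D$, then $\operatorname{dist}(G_{l_s}(y^s),G(y))\to0$.

**(B3)** Each $P_l:\mathbb R^n\to[0,+\infty)$ is convex, and $p_l$ is a Borel selection of $\partial P_l$.

**(B4)** If $v^s\in V_{j_s}$, $v^s\to v$ and $P_{j_s}(v^s)\to0$, then $v\in W$.

**(B5)** Each $u\in D$ is the limit of points $u^l\in V_l$ with $P_l(u^l)=0$ for all large $l$.

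**(B6)** There is $\bar u\in D$ such that the relations $l_s\ge j_s$, $u^s,v^s\in V_{j_s}$, $u^s\to\bar u$ and $\|v^s\|\to\infty$ imply
$$\liminf_{s\to\infty}\langle G_{l_s}(v^s),u^s-v^s\rangle<0.$$

These conditions are modeled on those of [13], and (B3) includes the quadratic penalty used there. We require potentials on the whole space and convex values of $G$, and in (B6) the index of the mapping may exceed that of the set. On the other hand, the vectors $G_l(y^l)$ need not converge, and no individual $f_l$ has to be coercive. Condition (B6) holds trivially if the sets $V_l$ are uniformly bounded.

**Method (OPM).** Choose a point $z^0$ and positive sequences $\{\varepsilon_s\}$, $\{\tau_s\}$, $\{R_s\}$.

At stage $s=1,2,\dots$, let $j=j_s$ be the first unused index, and put $X_s=V_j\cap B(\pi_{V_j}(0),R_s)$. For $q=2,3,\dots$, apply Method (MD) on $X_s$ to the mappings $G_l+\tau_sp_j$, where $l$ runs through the next unused indices. Use the starting point $\pi_{X_s}(z^{s-1})$ and the parameters
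$$m=1,\qquad K=M=q^2,\qquad\rho=\varepsilon_s/q,\qquad\gamma=\rho/q.$$
Let $g^1,\dots,g^\nu$ be the samples whose mean is $\bar g(I^*)$, and let $x^1,\dots,x^\nu$ be the points where they were taken. As soon as

$$\varphi:=\max_{y\in X_s}\frac1\nu\sum_{i=1}^\nu\langle g^i,x^i-y\rangle\le\varepsilon_s,\tag{4.1}$$

set $z^s=x(I^*)$ and end the stage.

The constraint data are renewed once per stage, and the cost mapping at every evaluation. The test (4.1) needs no further evaluations.

**Theorem 4.1.** *Let (B1)–(B6) hold, and let $\varepsilon_s\to0$, $\tau_s\to+\infty$ and $R_s\to+\infty$ at arbitrary rates. Then, with probability one:*

(i) *each stage of Method (OPM) is finite;*

(ii) *the sequence $\{z^s\}$ is bounded, and all its limit points solve VI (1.1).*

*Proof.* Condition on the history before stage $s$. By (B2) and (B3), the mappings $G_l+\tau_sp_j$ are bounded on $X_s$ by some $L>0$ independent of $l$. They satisfy (A2), and (A3) holds with $\Delta=2R_sL$ and $\delta=+\infty$. By (2.2),
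$$\varphi\le L\rho+\max\{\rho,2R_s\}\,\psi_\rho(x(I^*),\bar g(I^*)).$$
By Theorem 3.2, the expectation of the last factor in trial $q$, given the earlier trials, is at most $q^{-1}[2R_sL/\varepsilon_s+(1+L^2)/2]$. By Markov's inequality, the probability that trial $q$ is reached and fails tends to zero as $q\to\infty$. This proves (i).

The rest of the proof applies to any realization in which all stages are finite. Let $x^{s,i}\in V_{j_s}$ be the sample points of the accepted test at stage $s$, and let $h^{s,i}$ be the corresponding values of the mappings $G_l$, $l\ge j_s$. We have $\|x^{s,i}-z^s\|\le\varepsilon_s$.

Take $u\in D$ and points $u^l$ from (B5). Since $\|\pi_{V_l}(0)\|\le\|u^l\|$ and $R_s\to\infty$, we have $u^{j_s}\in X_s$ and $P_{j_s}(u^{j_s})=0$ for large $s$. Then (4.1) and the subgradient inequality give

$$\frac1{\nu_s}\sum_{i=1}^{\nu_s}\Big[\langle h^{s,i},x^{s,i}-u^{j_s}\rangle+\tau_sP_{j_s}(x^{s,i})\Big]\le\varepsilon_s.\tag{4.2}$$

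Suppose that $\|z^s\|\to\infty$ along a subsequence, and take $u=\bar u$. By (4.2), for each large $s$ there is an $i$ with $\langle h^{s,i},u^{j_s}-x^{s,i}\rangle\ge-\varepsilon_s$. This contradicts (B6). Hence $\{z^s\}$ is bounded, and by (B2) so are all the vectors $h^{s,i}$.

Now let $z^s\to\bar z$ along a subsequence. Then $\bar z\in V$ by (B1). By (4.2), the numbers $\tau_s\min_iP_{j_s}(x^{s,i})$ are bounded, so $\bar z\in W$ by (B4). Thus $\bar z\in D$, and (B2) gives $\max_i\operatorname{dist}(h^{s,i},G(\bar z))\to0$ along the subsequence.

Since $G(\bar z)$ is closed and convex, the means $\nu_s^{-1}\sum_ih^{s,i}$ converge along a further subsequence to some $g^*\in G(\bar z)$. We drop the penalty term in (4.2) and pass to the limit. This gives $\langle g^*,\bar z-u\rangle\le0$ for every $u\in D$. □

The estimate for the length of a stage depends only on $L$, $R_s$ and $\varepsilon_s$. It involves neither the dimension nor the approximation errors. The stages are, however, exponentially long. We show next that an exponential cost is unavoidable for one-level methods.

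## 5. Lower bounds and the optimal rate

Let $\mathcal F(\beta,\Delta,\delta)$ be the class of tuples $(f_1,\dots,f_T)$ of functions on $\mathbb R^n$ that have $\beta$-Lipschitz gradients and satisfy (A3) with $X=\mathbb R^n$ and $x^0=0$.

A *$(T,N)$-method* takes $l=1,\dots,T$ in turn and, for each $l$, queries the pair $(f_l,G_l)$ at $N$ successive points. It then returns a point $z$. Each point is an arbitrary Borel function of the earlier answers and a random seed. The method may know all the parameters. With $r$ defined in (1.2), we put
$$\mathcal E(T,N)=\sup_n\ \inf_{\text{methods}}\ \sup_{\mathcal F(\beta,\Delta,\delta)}\mathbb E\,r(z)^2.$$

We now construct the hard functions. Fix positive integers $m$, $K$, $N$, and put $Q=m+K+N$. Take $m$ complete binary trees of depth $K$, with roots $o_1,\dots,o_m$. Extend each vertex of depth $K$ by a path of $N$ further vertices, and call the last one *terminal*.

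Number the branches from a root to a terminal vertex as $\Lambda_1,\dots,\Lambda_{m2^K}$, tree by tree and from left to right. The branches through any vertex then have consecutive numbers. Let $o_{i(l)}$ be the root of $\Lambda_l$, and let $v^-$ be the parent of a vertex $v$.

To each non-root vertex $v$ we assign three variables $a_v,b_v,c_v$. We also take variables $a_{o_2},\dots,a_{o_{m+1}}$, where $o_{m+1}$ is an extra symbol, and the constant $a_{o_1}=4$. The variables form a vector $\xi\in\mathbb R^{n_0}$. Let $H$ be the set of coordinates consisting of $a_{o_{m+1}}$, all $c_v$, and all $a_v$ with $v$ terminal.

Fix a non-decreasing $C^\infty$ function $\Psi$ that vanishes on $(-\infty,1]$, equals $t-1$ on $[2,12]$, and is constant on $[13,+\infty)$. Put $h(s,t)=-\Psi(s)\Psi(t+7)$. This function is non-increasing in both arguments and vanishes for $s\le1$. Moreover,

$$\partial_th(s,t)\le-1\quad\text{if }s\ge2\text{ and }|t|\le5.\tag{5.1}$$

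With $v$ running over non-root vertices, define

$$\begin{aligned}\theta_l(\xi)={}&\sum_{v\in\Lambda_l}\big[h(a_{v^-},a_v)+h(b_v,c_v)\big]+\sum_{v\notin\Lambda_l}\Psi(a_v-b_v)\\&+\sum_{1\le i\le m,\ i\ne i(l)}h(a_{o_i},a_{o_{i+1}})+A\sum_{j=1}^{n_0}[\,|\xi_j|-4\,]_+^2.\end{aligned}\tag{5.2}$$

The idea is as follows. Only the functions whose branch contains $v$ can disclose $c_v$, and only at points where $b_v$ is large. But $b_v$ is disclosed only after all those functions have passed.

Each variable occurs in at most two of the terms $h$ and $\Psi$ in (5.2). Hence we can fix an absolute constant $A$ such that

$$\operatorname{sign}(\xi_j)\,\partial_j\theta_l(\xi)\ge1\quad\text{if }|\xi_j|>5.\tag{5.3}$$

There is also an absolute constant $C_0\ge1$ such that $\theta_l'$ is $C_0$-Lipschitz and

$$\begin{gathered}|\theta_l(0)|\le C_0,\qquad\|\theta_l'(0)\|\le C_0,\qquad|\theta_l-\theta_j|\le C_0(K+N),\\ \theta_l(\xi)\ge-C_0Q,\qquad\langle\theta_l'(\xi),\xi\rangle\ge-C_0Q.\end{gathered}\tag{5.4}$$

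Indeed, the Lipschitz bound follows from the bounded number of occurrences of each variable. Near the origin only the term containing $a_{o_1}$ is nonzero. Two functions $\theta_l$ and $\theta_j$ differ in $O(K+N)$ bounded terms. The second and fourth sums in (5.2) are non-negative and have non-negative radial derivatives. The other sums consist of at most $2Q$ terms $h$, and the functions $h$, $s\,\partial_sh$ and $t\,\partial_th$ are bounded.

The main property of the construction is the existence of a short common descent direction.

**Lemma 5.1.** *Let $\|\xi\|_\infty\le5$ and $\xi_j<4$ for all $j\in H$. Then there is a sum $d$ of at most five distinct coordinate vectors such that $\langle\theta_l'(\xi),d\rangle\le-1$ for all $l$.*

*Proof.* We will only increase coordinates that are less than $4$, so the last sum in (5.2) contributes a non-positive derivative. Call a non-root vertex $v$ *open* if $a_v\ge4$ and $b_v<2$. We first choose a vertex $v$ and a coordinate vector $d^0$.

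If there are open vertices, let $v$ be one of greatest depth, and let $d^0$ be the coordinate vector of $b_v$. For $v\notin\Lambda_l$, the term $\Psi(a_v-b_v)$ has derivative $-1$ along $d^0$, because $2<a_v-b_v\le10$. For $v\in\Lambda_l$, the term $h(b_v,c_v)$ has a non-positive derivative.

If there are no open vertices, choose $i$ with $a_{o_i}\ge4>a_{o_{i+1}}$. This is possible since $a_{o_1}=4>a_{o_{m+1}}$. Let $v=o_i$, and let $d^0$ be the coordinate vector of $a_{o_{i+1}}$. This variable does not occur in the second sum of (5.2). For $v\notin\Lambda_l$, the term $h(a_{o_i},a_{o_{i+1}})$ is present and (5.1) applies.

In both cases $\langle\theta_l'(\xi),d^0\rangle$ is non-positive for all $l$, and is at most $-1$ if $v\notin\Lambda_l$. Also, $a_v\ge4$, so $v$ is not terminal. It has one or two children, and none of them is open.

For each child $w$ we define $d^w$. If $b_w\ge2$, let $d^w$ be the coordinate vector of $c_w$. If $b_w<2$, then $a_w<4$, and we let $d^w$ be the sum of the coordinate vectors of $a_w$ and $b_w$.

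Suppose $w\in\Lambda_l$. By (5.1), the term $h(b_w,c_w)$ in the first case, or $h(a_v,a_w)$ in the second, has derivative at most $-1$ along $d^w$. All other terms have non-positive derivatives. Suppose $w\notin\Lambda_l$. Then the only term of the first three sums containing variables of $w$ is $\Psi(a_w-b_w)$, and it is constant along $d^w$.

Each branch either misses $v$ or contains a child of $v$. Hence $d=d^0+\sum_wd^w$ has the required property. □

For a set $S$ of coordinates, let $\xi^S$ be obtained from $\xi$ by setting the coordinates outside $S$ to zero.

**Lemma 5.2.** *There are sets of coordinates $\varnothing=S_0\subseteq S_1\subseteq\cdots$, all disjoint from $H$, with the following property. If $\nu=(l-1)N+k$ with $1\le l\le m2^K$ and $1\le k\le N$, then $\theta_l(\xi)=\theta_l(\xi^{S_\nu})$ whenever $|\xi_j|<1/2$ for all $j\notin S_{\nu-1}$.*

*Proof.* Call a vertex *passed* if all branches through it have numbers less than $l$. Let $S_\nu$ consist of:

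- the variables $a_{o_i}$ with $2\le i\le i(l)$;
- the variables $a_v$ and $b_v$ of all passed vertices that are neither roots nor terminal;
- the variables $a_v$ of the non-root vertices $v\in\Lambda_l$ of depth at most $K+k-1$.

These sets miss $H$. They increase with $\nu$, because a vertex of $\Lambda_{l-1}$ is either passed or lies on $\Lambda_l$ at depth less than $K$.

We check that each term of (5.2) involving a variable outside $S_\nu$ vanishes both at $\xi$ and at $\xi^{S_\nu}$. For such a term $h(a_{v^-},a_v)$, the vertex $v^-\in\Lambda_l$ has depth at least $K+k-1$, so $a_{v^-}\notin S_{\nu-1}$. For $h(b_v,c_v)$ we have $b_v\notin S_\nu$. For such a term $h(a_{o_i},a_{o_{i+1}})$ we have $i>i(l)$, so $a_{o_i}\notin S_\nu$. In all three cases the first argument of $h$ is less than $1$.

In a term $\Psi(a_v-b_v)$, the two variables are both in $S_\nu$ or both outside it, and in the latter case $a_v-b_v<1$. The claim for the last sum is clear. □

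**Proposition 5.3.** *There is an absolute constant $C_*$ with the following property. Let $T\le m2^K$, and let $n$ be sufficiently large in terms of $m$, $K$ and $N$. Then for every $(T,N)$-method there is a tuple in $\mathcal F(C_*,C_*Q,C_*(K+N))$, with $\|G_l\|\le C_*\sqrt Q$, on which $r(z)\ge1/5$ with probability at least $1/2$.*

*Proof.* Put $R=20\sqrt{C_0Q}$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,+\infty)$. For an $n\times n_0$ matrix $U$ with orthonormal columns $U_j$, define

$$f_l(x)=\chi(\|x\|/R)\,\theta_l(U^\top x)+A'\big([\|x\|-R]_+^2-[\|x\|-3R]_+^2\big).\tag{5.5}$$

On $B(0,3R)$ we have $|\theta_l|\le CR^2$ and $\|\theta_l'\|\le CR$. So the gradient of the first summand is $C$-Lipschitz and has norm at most $C_1R$, where $C_1$ is absolute. Take $A'=(C_1+1)/2$. The second summand is non-negative and independent of $l$, and its gradient is $4A'$-Lipschitz with norm at most $4A'R$. Together with (5.4), this gives the stated bounds on the tuple.

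We claim that

$$r(x)\ge1/5\quad\text{if }\|x\|\ge2R,\text{ or if }|\langle U_j,x\rangle|<1/2\text{ for all }j\in H.\tag{5.6}$$

If $\|x\|\ge2R$, then $\langle G_l(x),x/\|x\|\rangle\ge2A'R-C_1R\ge1$ for all $l$, and the claim follows.

Let $\|x\|<2R$ and $\xi=U^\top x$. Each element of the convex hull in (1.2) has the form $g=Uq+\lambda x$. Here $q$ is a convex combination of the vectors $\theta_l'(\xi)$, $\lambda\ge0$, and $\lambda=0$ if $\|x\|\le R$. Suppose $\|g\|<1/5$. Since $U^\top g=q+\lambda\xi$, relation (5.3) gives $\|\xi\|_\infty\le5$. By (5.4),
$$\lambda\|x\|^2=\langle g,x\rangle-\langle q,\xi\rangle\le\|x\|/5+C_0Q,$$
so $\lambda\le1/(5R)+C_0Q/R^2\le1/50$. For the vector $d$ of Lemma 5.1 we get
$$\langle g,Ud\rangle=\langle q,d\rangle+\lambda\langle\xi,d\rangle\le-1+25/50=-1/2.$$
Hence $\|g\|\ge1/(2\sqrt5)>1/5$, a contradiction. This proves (5.6).

Now let $U$ be uniformly distributed and independent of the seed. Consider a fictitious run of the method, in which query number $\nu$ is answered by (5.5) with $U^\top x$ replaced by $(U^\top x)^{S_\nu}$. Let $x^1,\dots,x^{NT}$ be its queries and $x^{NT+1}$ its output.

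The point $x^\nu$ depends only on the seed and on the columns with indices in $S_{\nu-1}$. Given these, any other column is uniform on the unit sphere of a subspace of dimension at least $n-n_0$. By Markov's inequality,
$$\mathbb P\big\{\|x^\nu\|\le3R,\ |\langle U_j,x^\nu\rangle|\ge1/2\big\}\le\frac{36R^2}{n-n_0}\qquad(j\notin S_{\nu-1}).$$
There are at most $n_0(NT+1)$ such events. For large $n$, with probability at least $1/2$ none of them occurs.

In that case the true and the fictitious functions agree near every query. This follows from Lemma 5.2 if $\|x^\nu\|\le3R$, and from the choice of $\chi$ otherwise. By induction the true run coincides with the fictitious one, and (5.6) gives $r(z)\ge1/5$. Averaging over $U$, we find a fixed matrix for which this inequality has probability at least $1/2$. □

We can now establish the main complexity result.

**Theorem 5.4.** *For all $\beta,\Delta>0$, $\delta\in[0,+\infty]$ and positive integers $T$ and $N$,*
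$$\kappa\,\Phi(T,N)\le\mathcal E(T,N)\le C\,\Phi(T,N),$$
*where $\Phi$ is defined in (1.3).*

*Proof.* Put $t=T\bar\delta/\Delta$.

*Lower bound.* Replace the functions of Proposition 5.3 by $\mu f_l(x/\sigma)$, where
$$\mu=\frac1{C_*}\min\Big\{\frac\Delta Q,\frac\delta{K+N}\Big\},\qquad\sigma^2=\frac{C_*\mu}\beta.$$
For $\delta>0$ the new tuple belongs to $\mathcal F(\beta,\Delta,\delta)$, and squared gradients are multiplied by $\mu\beta/C_*$. Hence

$$\mathcal E(T,N)\ge\kappa\beta\min\Big\{\frac\Delta{m+K+N},\frac\delta{K+N}\Big\}\quad\text{if }m2^K\ge T.\tag{5.7}$$

Let $t\ge1$. Take $m=\lceil\Delta/\bar\delta\rceil$ and $K=\lceil\log_2(1+t)\rceil$. Then $m2^K\ge T$ and
$$m+K+N\le2(\Delta/\bar\delta)(K+N),\qquad K+N\le2(N+\ln(1+t)).$$
Since $\bar\delta\ge\Delta/T$, inequality (5.7) gives the required bound.

Let $t<1$, so that $\Phi(T,N)\le2\beta\Delta/(NT)$. On tuples of identical functions a $(T,N)$-method is a $(1,NT)$-method, and the restriction involving $\delta$ is void. We apply (5.7) to one function with $NT$ queries, with $m=K=1$ and $\delta=+\infty$. This gives $\mathcal E(T,N)\ge\kappa\beta\Delta/(NT+2)$, which suffices.

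*Upper bound.* Suppose first that $\delta\le\Delta$. Make $N$ gradient steps with step size $1/\beta$ on each $f_l$ in turn, and return a uniformly chosen query point. The total decrease over all steps is at most $\Delta+T\delta$. If $\delta>\Delta$, use only $f_1$. In both cases Lemma 2.1 (i) gives

$$\mathcal E(T,N)\le2\beta(\bar\delta+\Delta/T)/N.\tag{5.8}$$

This is sufficient for $t<64$.

For $t\ge64$, apply Theorem 3.3 with $m=\lceil\Delta/\bar\delta\rceil$ and $K=\lfloor\log_{32}(t/2)\rfloor\ge1$. Then
$$mK16^K\le2(\Delta/\bar\delta)32^K\le T,\qquad\Gamma\le2\bar\delta,\qquad\ln(1+t)\le9K.$$
Since $r(z)\le\|F_{I^*}'(z)\|$, we obtain $\mathcal E(T,N)\le C\beta\bar\delta/\ln(1+t)$. The smaller of this bound and (5.8) is at most $C\Phi(T,N)$. □

**Corollary 5.5.** *Let $0<\varepsilon^2\le\beta\Delta$, and let $T(\varepsilon)$ be the least $T$ with $\mathcal E(T,1)\le\varepsilon^2$. Then*
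$$\kappa\,\frac{\beta\Delta}{\varepsilon^2}\exp\Big(\kappa\,\frac{\beta\bar\delta}{\varepsilon^2}\Big)\le T(\varepsilon)\le C\,\frac{\beta\Delta}{\varepsilon^2}\exp\Big(C\,\frac{\beta\bar\delta}{\varepsilon^2}\Big).$$

*Proof.* Put $P=\beta\Delta/\varepsilon^2$ and $p=\beta\bar\delta/\varepsilon^2$. For the upper bound, use Theorem 3.3 with $K=1+\lfloor512p\rfloor$. Take $m=\lceil512P\rceil$ if $\delta\le\Delta$, and $m=1$ otherwise.

For the lower bound, put $u=T(\varepsilon)/P$. By Theorem 5.4,
$$\kappa(p+1/u)\le1+\ln(1+pu)\le\kappa p/2+C+\ln(1+u).$$
Thus $u$ is bounded below by a positive absolute constant, and $1+u\ge e^{\kappa p/2-C}$. These two facts give the claim. □

For $\bar\delta>0$, Theorem 5.4 also determines the necessary length of an inner level. If $N\ge4\beta\bar\delta/\varepsilon^2$, then $\lceil\Delta/\bar\delta\rceil$ approximations suffice, by (5.8). If $N$ is at most a sufficiently small constant multiple of $\beta\bar\delta/\varepsilon^2$, then $T$ must be exponential in $\beta\bar\delta/\varepsilon^2$.

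Next we show that randomization is essential. The proof uses constant answers, in the manner of the resisting oracles in [12].

**Proposition 5.6.** *If only deterministic $(T,1)$-methods are allowed, the optimal worst-case value of $r(z)^2$ on $\mathcal F(\beta,\Delta,\delta)$, over all dimensions, is of order $\beta(\bar\delta+\Delta/T)$.*

*Proof.* The method behind (5.8) becomes deterministic if it returns the query point with the smallest observed gradient. This gives the upper bound. If $\bar\delta\le\Delta/T$, the lower bound follows from Theorem 5.4.

It remains to prove the bound $\kappa\beta\bar\delta$, and by scaling it suffices to give an example with absolute constants. Let $n=2$, and answer every query with the value $0$ and the gradient $(1,0)$. This determines the queries $x^1,\dots,x^T$ and the output $z$. Define
$$f_l(x)=\arctan s+\frac{s^2}{1+s^2}\sin(x_2-z_2),\qquad s=x_1-x_1^l.$$
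These functions belong to $\mathcal F(C,C,C)$ and agree with the answers. Every $G_l(z)$ lies on the segment joining $(1,0)$ and $(0,1)$, so $r(z)^2\ge1/2$. □

**Remark 5.7.** The hard tuples of Proposition 5.3 are initial segments of limit VIs. Put $V_l=V=W=\mathbb R^n$, $P_l=0$, $G(x)=\operatorname{conv}\{G_1(x),\dots,G_T(x)\}$, and $f_l=f_T$ for $l>T$. Outside a ball, each $f_l$ is a positive multiple of $\|x\|$ plus a constant. Hence (B1)–(B6) hold, as do all the assumptions of [13]. Here $r(z)=\operatorname{dist}(0,G(z))$, and every $G_l$ is an exact selection of $G$.

**Remark 5.8.** The proof of Theorem 5.4 gives $r(z)^2\ge\kappa\Phi(T,N)$ with probability at least $1/2$, on tuples with $\|G_l\|\le\sqrt{\beta\Delta}$. Take $\beta=\varepsilon/\rho$. Then each convex combination of gradients at points of $B(z,\rho)$ is within $\varepsilon$ of one at $z$. If such a combination has expected norm at most $\varepsilon$, then $\mathbb E\,r(z)\le2\varepsilon$. So in the setting of Theorem 3.2, with $X=\mathbb R^n$, $n$ large and $L\ge\sqrt{\varepsilon\Delta/\rho}$, the argument of Corollary 5.5 shows that every one-level method needs at least
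$$\kappa\,\frac\Delta{\rho\varepsilon}\exp\Big(\kappa\,\frac{\bar\delta}{\rho\varepsilon}\Big)$$
approximations. For $\delta\le\Delta$, the exponent given by (3.4) is of order $(1+\delta/(\rho\varepsilon))\ln(3L/\varepsilon)$.

## 6. Conclusions

We showed that a non-monotone limit VI with a convex-valued mapping approximated by gradients can be solved without concordance rules, using one evaluation of each approximation, under conditions (B1)–(B6). For smooth unconstrained problems we found the optimal dimension-free trade-off between the number of approximations, the number of evaluations of each, and the distance between the potentials. In that class, a method that violates the concordance rule by a large factor must either use an inner level, as in [13], or be randomized and use exponentially many approximations.

For constrained or non-smooth problems our upper bound has an additional logarithmic factor in the exponent, and we do not know whether it is necessary. For a single Lipschitz function, the order given by (3.4) is known to be optimal among zero-respecting methods [19].
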